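# Near-Bayes-Optimal Learning in Fixed-Size Mixing Restless Bandits with Unobserved States: Quasi-Polynomial Time Suffices and, under Randomized ETH, Is Necessary

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider restless bandits whose arms are hidden Markov chains with unknown transition and reward probabilities, all bounded away from zero. These bounds and the numbers of arms, states and reward values are fixed. A learner receives the horizon $T$ and a prior, given as a finite list of models. Its *excess regret* is its Bayesian regret minus the least Bayesian regret of any policy.

We show that excess regret $1/T$ is attainable in time quasi-polynomial in $T$. Our main result is a converse. Under the randomized Exponential Time Hypothesis, for large state number $S$ and any fixed $\eta>0$, excess regret $T^{1/2-\eta}$ requires time $\exp((\log T)^{\Omega(S)})$ on worst-case priors. This holds with two arms, one of them known, four reward values, and transitions that ignore the actions. Excess regret $\tilde O(\sqrt T)$ is attainable in polynomial time, so in this setting $1/2$ is the exact exponent for polynomial-time learners.

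## 1 Introduction

In a restless bandit, every arm follows its own Markov chain whether or not it is pulled. When the states are unobserved and the parameters unknown, a pull has three effects. It earns a reward, it helps to locate the current state, and it provides evidence about the model.

Jiang et al. (2023) pose this problem with a known prior and measure performance by Bayesian regret. They state an $\tilde O(\sqrt T)$ bound for their algorithm TSEETC, which enumerates hidden state sequences and calls a planning oracle. A bound of this kind leaves the underlying optimization problem open. For each prior, some policy has the least Bayesian regret. Can we compute it, and how close can an efficient learner get?

If all states were visible, counts would be sufficient statistics, and dynamic programming would solve a model of fixed size in time polynomial in $T$. With hidden states, the same method faces exponentially many posteriors. The usual hardness arguments do not apply either. The learner cannot steer the chains, and the chains forget their past within $O(\log T)$ steps. Planning for a known model and updating a finitely supported posterior are both polynomial-time tasks.

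We show that the complexity lies between these extremes. All results assume a fixed model size and positive transition and reward probabilities.

**Algorithmic design.** Only quasi-polynomially many posteriors can be distinguished at inverse-polynomial accuracy. This gives a quasi-polynomial-time learner within $1/T$ of the Bayes optimum (Theorem 1). It also covers Dirichlet priors and action-dependent transitions.

**Hardness.** Under randomized ETH, and for large $S$, coming within $T^{1/2-\eta}$ of the optimum on every finite prior takes time $\exp((\log T)^{\Omega(S)})$ (Theorem 2). The reduction encodes a graph in the prior of one arm. The best way to divide observations among the available experiments is then determined by a maximum clique.

**The threshold.** A standard posterior sampling argument gives excess regret $\tilde O(\sqrt T)$ in polynomial time (Proposition 1). The exponent $1/2$ in the hardness result therefore cannot be raised.

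## 2 Related Work

**Regret with hidden states.** Zhou et al. (2021) and Xiong et al. (2022) obtain $\tilde O(T^{2/3})$ regret under rank conditions. Russo et al. (2025) obtain $\tilde O(\sqrt T)$ under observability and ergodicity conditions. These works and Jiang et al. (2023) compare with an oracle that knows the model. None of their bounds is used below.

**Complexity of planning.** Bayes-optimal learning is planning in a Bayes-adaptive POMDP (Ross et al., 2011). Restless bandit planning is PSPACE-hard when the number of arms grows (Papadimitriou & Tsitsiklis, 1999). The closest analogue of our results is due to Golowich et al. (2023), who give a quasi-polynomial planner and an ETH lower bound for observable POMDPs. Their planner relies on the filter forgetting old observations, which a posterior over a static parameter does not do.

Algorithm 1 is the covering method of Hsu et al. (2007). Our covering bound combines analyticity of positive matrix products (Ruelle, 1979; Han & Marcus, 2006) with polynomial approximate sufficient statistics (Huggins et al., 2017).

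The reduction uses four older ideas:

- two-state channel scheduling (Liu & Zhao, 2010);
- parities hidden in a Markov model (Mossel & Roch, 2006);
- priors with matching moments (Lepski et al., 1999);
- the quadratic program of Motzkin & Straus (1965).

## 3 Problem Setting

There are $N$ independent arms, each with $S$ hidden states, and a set $\mathcal R$ of $K$ rational reward values. Arm $i$ has a known rational initial law $h_i$, a transition matrix $P^i$ and reward probabilities $R^i(r\mid s)$. In each round the learner pulls one arm and sees only its reward. Then every arm makes a transition. We write $\theta$ for the unknown parameters and keep the two assumptions of Jiang et al. (2023).

**Assumption 1.** Every transition probability is at least $\epsilon_1>0$.

**Assumption 2.** Every reward probability is at least $\epsilon_2>0$.

The true parameter $\theta^*$ is drawn from a prior $Q$. Let $V(\pi)$ be the expected total reward of a policy $\pi$ over $T$ rounds, and let $V^*=\max_\pi V(\pi)$. The Bayesian regret is $R_T(\pi)=T\,\mathbb E J(\theta^*)-V(\pi)$, where $J(\theta)$ is the optimal average reward for known $\theta$. The **excess regret** is

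$$R_T(\pi)-\min_{\pi'}R_T(\pi')=V^*-V(\pi).$$

We regard $N,S,\mathcal R,h_i,\epsilon_1,\epsilon_2$ as constants and put $d=S^2+SK$. A *learner* is a possibly randomized algorithm that receives $T$ and $Q$ and then plays. The prior is a list of rational models and weights, of bit length $|Q|$. Running time includes all $T$ rounds.

A stepwise coupling shows that moving each entry of $\theta$ by at most $\delta$ changes any policy's expected reward by $O(T^2\delta)$. A continuous prior can therefore be replaced by a list of polynomial length whenever its masses on a fine grid are efficiently computable. This includes the shifted Dirichlet priors of Jiang et al. with fixed rational parameters, which are products of Beta laws in stick-breaking coordinates.

## 4 The Algorithms

### 4.1 Joint belief

The *record* of an arm is a word $w$ over $\mathcal R\cup\{\perp\}$, where $\perp$ marks a round in which the arm was not pulled. Dropping the arm index, set

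$$M_r=\operatorname{diag}(R(r\mid\cdot))P,\qquad M_\perp=P,\qquad \alpha_w=hM_{w_1}\cdots M_{w_t}.$$

The joint belief about the parameters and the current states is

$$b(\theta,s^1,\dots,s^N)\ \propto\ Q(\theta)\prod_i\alpha^i_{w^i}(s^i). \tag{1}$$

### 4.2 Counting posteriors

Put $\epsilon=\min(\epsilon_1,\epsilon_2)$. We view $\alpha_w$ as a function of the $d$ entries of $(P,R)$ on the whole box $[\epsilon,1]^d$.

**Lemma 1.** There are a complex neighborhood of this box and a constant $C$, both independent of $w$, with the following properties. For nonempty $w$, the function $\log\alpha_w(s)$ is holomorphic there and bounded by $C|w|$. For every $w$, the predictive ratio $\alpha_{wr}\mathbf 1/\alpha_w\mathbf 1$ is holomorphic there and bounded by $C$.

**Lemma 2.** For every prior and every $t\le T$, any set of beliefs reachable at time $t$ and pairwise more than $T^{-4}$ apart in $\ell_1$ has size at most $\exp(O(\log^{d+1}T))$.

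### 4.3 Two learners

**Algorithm 1: planning on merged posteriors.**

1. Let the first layer contain the initial belief.
2. For each belief in the current layer, each arm and each reward, compute the exact successor belief.
3. Link the successor to a belief already in the next layer if one is within $T^{-4}$. Otherwise add it to that layer.
4. After $T$ layers, choose actions by backward induction. Play by following the links.

**Algorithm 2: posterior sampling.**

1. Merge the models in each grid cell of side $T^{-2}$ into one of them.
2. Use episodes of length $\tau=\lceil\sqrt T\rceil$. At the start of episode $k$, draw $\theta_k$ from the posterior given all observations.
3. In each round, take an action whose value for the rest of the episode is within $1/T$ of optimal under $\theta_k$ and its state belief.

## 5 Performance Analysis

### 5.1 Bounds and discussion

**Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 runs in time $\operatorname{poly}(|Q|)\exp(O(\log^{d+1}T))$. For all large $T$ and every finite prior $Q$, its excess regret is at most $1/T$.

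The randomized Exponential Time Hypothesis (rETH) states that, for some $c>0$, no bounded-error algorithm solves 3-SAT on $n$ variables in time $O(2^{cn})$. It implies that the clique number of an $n$-vertex graph cannot be computed in randomized time $2^{o(n)}$ (Impagliazzo et al., 2001).

**Theorem 2.** Assume rETH. There is an absolute constant $C$ such that the following holds for every integer $a\ge1$, every $S\ge Ca$ and every $\eta>0$. Take

$$N=2,\qquad K=4,\qquad \epsilon_1=\frac1{70S},\qquad \epsilon_2=\frac1{280},$$

with suitable fixed reward values and initial laws. No learner with running time $\operatorname{poly}(|Q|)\exp(O(\log^aT))$ has excess regret $O(T^{1/2-\eta})$ uniformly over finite priors. This remains true if arm 1 is known and $|Q|\le\operatorname{polylog}T$.

**Proposition 1.** Under Assumptions 1 and 2, Algorithm 2 runs in time $\operatorname{poly}(|Q|,T)$ and has excess regret $O(\sqrt T\log^{d+1}T)$.

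**Remark 1.** Theorem 1 and Proposition 1 also hold when pulled and unpulled arms use different positive transition matrices. Use the respective matrices in $M_r$ and $M_\perp$, and take $d=2S^2+SK$. The proofs are unchanged.

**Remark 2.** After halving $\epsilon_1$ and $\epsilon_2$, Theorem 2 extends to finite mixtures of shifted Dirichlet priors. Replace each model by Dirichlet rows centered on it with concentration $T^6$, which changes every value by $O(1/T)$. We do not prove hardness for a single fixed Dirichlet prior.

### 5.2 Proof sketch

**Upper bounds.** By Lemma 1, every log-likelihood is close to a polynomial of degree $O(\log T)$. Counting such polynomials gives Lemma 2 and Theorem 1. The same approximation reduces Proposition 1 to a linear bandit argument.

**Free choices.** In the hard instance, arm 1 has two equally good waiting times after a low reward. Every other choice costs a constant. The learner can thus spell a binary word through its waiting times at no cost, but it cannot afford to watch arm 2 continuously.

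**Experiments.** With $O(k)$ states, arm 2 supports $n=\ell^k$ mutually exclusive observation patterns of length $O(\ell)$. We identify these with the vertices of a graph $G$ with clique number $\omega$.

**Evidence.** The mean of arm 2 is slightly above or below $1/2$. We choose the prior so that, to leading order, evidence about the sign comes only from pairs of experiments joined by an edge. If a fraction $A_i$ of the time goes to experiment $i$, the evidence has variance about $\sum_{i\sim j}A_iA_j$. Each experiment returns a high-dimensional vector whose accumulated norm concentrates, so adaptive allocation gains almost nothing. The maximum variance is $(1-1/\omega)/2$, and hence $V^*$ reveals $\omega$.

## 6 Conclusion

For fixed-size restless bandits with positive probabilities, the Bayes optimum can be approached in quasi-polynomial time. Under rETH and for large $S$, polynomial time cannot improve on excess regret $\sqrt T$ by a power of $T$ on all finite priors.

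Two questions remain. The power of $\log T$ in the exponent lies between $\Omega(S)$ and $O(S^2)$ for fixed $K$. Also, our hardness is additive and does not exclude a constant-factor approximation of the least regret.

## A Table of Notations

In Appendix C, $k$ and $S$ are fixed and $\ell\to\infty$. Implied constants may depend on $k$ and $S$.

| Symbol | Meaning |
|---|---|
| $G$, $\omega$ | a graph on $[\ell]^k$ with at least one edge, and its clique number |
| $\sum_{i\sim j}$ | sum over edges, each counted once |
| $n=\ell^k$ | number of vertices |
| $D=n^{16}$ | number of coordinates assigned to each edge |
| $\delta=2^{-\ell^2}$ | grid spacing of the prior |
| $\sigma=2^{-\ell^4}$ | normalized bias of arm 2 |
| $T=2^{10\ell^5}$ | horizon, so that $2^{O(\ell^4)}=T^{o(1)}$ |
| $g_G$ | $\mathbb E\lvert\mathcal N\rvert\sqrt{(1-1/\omega)/2}$, with $\mathcal N$ standard normal |

## B Proof of Theorem 1

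**Proof of Lemma 1.** Let $y_t=\log\alpha_{w_1\cdots w_t}$, taken modulo constant vectors, with norm $\|y\|=\max_{s,s'}|y_s-y_{s'}|$. For real parameters, all entries of the matrices $M$ lie in $[\epsilon^2,1]$. Hence $\|y_t\|\le2\log(1/\epsilon)$ for $t\ge1$.

The update is $\Phi(y)_{s'}=\log\sum_se^{y_s}M(s,s')$. At real points, its Jacobian is a stochastic matrix whose rows all dominate $\epsilon^2e^y/\sum_se^{y_s}$. Its norm is therefore at most $1-\epsilon^2$, also on complex vectors.

By compactness, on complex balls of a fixed radius around these real points, $\Phi$ is holomorphic, $(1-\epsilon^2/2)$-Lipschitz in $y$ and $C$-Lipschitz in the parameters. The vector $y_1$ is also holomorphic and Lipschitz. Induction gives

$$\|y_t(\theta')-y_t(\theta)\|\le2C\epsilon^{-2}|\theta'-\theta|$$

for real $\theta$ and complex $\theta'$ within a fixed small distance, uniformly in $t$.

The one-step ratios, the ratios $\alpha_w(s)/\alpha_w\mathbf 1$, and their logarithms are bounded holomorphic functions of $(y_t,\theta')$ there. Summing the logarithms proves the lemma. ∎

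**Proof of Lemma 2.** By Lemma 1 and Fact 1 in Appendix E, each $\log\alpha_w(s)$ is within $T^{-5}$ of a Chebyshev sum with $O(\log^dT)$ coefficients of $O(\log T)$ bits. Suppose two histories have the same coefficients for all arms and states. By (1), their beliefs are within $O(T^{-5})$. There are at most $\exp(O(\log^{d+1}T))$ coefficient lists. ∎

**Proof of Theorem 1.** Every stored belief is the exact belief of some history, so it has polynomial bit length. Lemma 2 bounds each layer and hence the running time.

The expected remaining reward of any fixed policy is $O(T)$-Lipschitz in the belief. So is the optimal remaining reward. Following one link therefore changes either quantity by $O(T^{-3})$. By backward induction, the computed value at the root is within $O(T^{-2})$ of both $V^*$ and the true value of the returned policy. ∎

## C Proof of Theorem 2

A reward is identified with a pair of signs $(x,y)\in\{\pm1\}^2$ through

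$$r=\frac{1+x}{2}+\frac y4 .$$

### C.1 Realizing the arms

**Lemma 3.** Let $F_r$ be four $q\times q$ matrices with entries at least $1/(70q)$. Suppose their sum $F$ is stochastic with entries at most $2/q$. Let $h$ be a law on $[q]$, and let $4q\le S<8q$. Then there is an $S$-state arm with $\epsilon_1=1/(70S)$ and $\epsilon_2=1/280$ such that:

- its initial law depends only on $h$;
- its first reward is uniform and independent of the later ones;
- its later rewards have law $hF_{r_1}\cdots F_{r_t}\mathbf 1$.

*Proof.* Put $c=1/280$. State $(r',j)$ emits $r$ with probability $c+(1-4c)\mathbf 1\{r=r'\}$. From $(\cdot,i)$, move to $(r',j)$ with probability

$$\frac{(F_{r'}-cF)(i,j)}{1-4c}\ge\frac1{140q}.$$

Multiplying by the emission probability and summing over $r'$ gives $F_r(i,j)$. Start with $r'$ uniform and, independently, $j\sim h$. Finally, split $S-4q$ states into two equal copies. ∎

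We call the uninformative first round "round 0" and play $T$ more rounds.

### C.2 The known arm

On arm 1, the signs $y_t$ are independent and fair. The signs $x_t$ form a Markov chain with

$$\mathbb P(+\mid-)=2/7,\qquad \mathbb P(+\mid+)=11/14,$$

started from $-$.

To meet Lemma 3, use two internal states that emit $x=+$ with probabilities $1/7$ and $6/7$. Move to the second with probability $1/5$ initially and after $-$, and with probability $9/10$ after $+$. Split each internal state into $q/2$ copies.

Call a pull of arm 1 a *probe*, and call it *low* or *high* according to $x$. The *situation* is $(\pm,j)$ if the last probe showed $\pm$ and took place $j$ rounds ago. The following actions are *allowed*, and any other action is a *deviation*.

| Situation | Allowed arms |
|---|---|
| $(-,1)$ | 2 |
| $(-,2)$ | 1 or 2 |
| all others | 1 |

Let $\mathsf{dev}$ count the deviations, and let $I$ count the pulls of arm 2.

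**Lemma 4.** Suppose the conditional mean reward of arm 2 is always $1/2+\Delta$. Then every policy has expected reward

$$\tfrac58T+O(1)-\mathbb E\mathcal L+\Delta\,\mathbb EI,$$

where $\mathcal L\ge\mathsf{dev}/16$, and $\mathcal L=0$ if there is no deviation.

*Proof.* A probe is high with probability $p=\frac47(1-2^{-j})$ in situation $(-,j)$, and $p=\frac47+\frac37 2^{-j}$ in $(+,j)$. Define

$$v(-,1)=0,\qquad v(-,j)=\tfrac38-2^{-j}\ \ (j\ge2),\qquad v(+,j)=\tfrac38+\tfrac34 2^{-j}.$$

Consider the expected reward plus the next value of $v$, minus $5/8$, omitting $\Delta$. For a probe this is $\frac74p-\frac58$. For arm 2 it is $v(\pm,j+1)-\frac18$.

It equals $v(\pm,j)$ for each allowed action. The shortfall is $1/8$ for probing in $(-,1)$. For pulling arm 2, it is $1/8-2^{-j-1}$ in $(-,j)$ with $j\ge3$, and more than $1/8$ in $(+,j)$. Sum over time and let $\mathcal L$ be the total shortfall. ∎

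### C.3 Experiments and their budget

**Words.** Our letters are the four functions $1,x,y,xy$. Define the blocks

$$\mathsf A=(y,1),\qquad \mathsf B=(y,y,1),\qquad \mathsf C=(x,1).$$

For a tuple $i$ with entries in $[\ell]$ and a block $U$, let

$$\operatorname{enc}_U(i)=\prod_j\mathsf A^{i_j}\,U\,\mathsf A^{\ell+1-i_j}\,U,$$

where the product is concatenation. For a vertex $i\in[\ell]^k$ and a coordinate $c\in[\ell]^{18k}$, define

$$\operatorname{body}(i,c)=\operatorname{enc}_{\mathsf B}(i)\operatorname{enc}_{\mathsf C}(c)\,(xy).$$

Its length $L=\Theta(\ell)$ and its number of blocks of each kind do not depend on $(i,c)$. Set

$$u(2,i,c)=\mathsf A^{4L}\mathsf B\operatorname{body}(i,c),\qquad u(3,i,c)=\mathsf B^{4L}\mathsf A\operatorname{body}(i,c).$$

An *occurrence* of a word is a placement on consecutive rounds such that arm 2 is pulled at every nonconstant letter. Its *sign* is the product of the letters evaluated at the observations. It is *clean* if it contains no deviation.

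Three consecutive pulls of arm 2 always include a deviation. So in a clean occurrence every constant letter is a probe, and that probe is low because arm 2 is pulled next. A clean occurrence therefore determines the actions and the vertex $i$. It is simultaneously an occurrence for every $c$.

**Cycles.** A *cycle* consists of the rounds after one probe, up to and including the next. A cycle without deviations either has length 1 and follows a high probe, or has length $m\in\{2,3\}$ and follows a low probe. Call these 1-cycles and $m$-cycles. The remaining rounds number $O(\mathsf{dev}+1)$. An $m$-cycle ends low with probability $s_2=4/7$ or $s_3=1/2$.

Put $\mu_2=4$ and $\mu_3=16/3$. Maintain a *streak* $(m,j)$ with $0\le j\le4L$, initially $(2,0)$, and its potential

$$\Psi(m,j)=\mu_m\sum_{i=1}^j s_m^{-i}.$$

When a probe closes an $m'$-cycle with $m'\in\{2,3\}$, update the streak in two steps.

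1. If $m'\ne m$, *switch*: replace $(2,j)$ by $(3,0)$, or $(3,j)$ by $(2,\min(j,1))$.
2. If the probe is low, replace $j$ by $\min(j+1,4L)$. Otherwise set $j=0$.

Every other probe sets $j=0$. The term $\min(j,1)$ reflects that the first $\mathsf A$ of a word can be the end of a 3-cycle.

A switch never raises $\Psi$, since $\Psi(2,1)=7<32/3=\Psi(3,1)$. Step 2 raises $\Psi$ by at most $\mu_{m'}$ in conditional expectation, with equality when $j<4L$.

**Attempts.** A switch from $(m,4L)$ is an *attempt of type $m$*. It lowers $\Psi$ by $\Psi(m,4L)-O(1)$. Attempts are more than $L$ rounds apart.

In a clean occurrence of $u(m,i,c)$, the probe just before the body is an attempt of type $m$. Conversely, an attempt followed by the actions of a body, with all probes low, gives a clean occurrence.

Let $p_m$ be the probability that arm 1 is low at the attempt and at all probe positions of the body. It does not depend on $i$. Define

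$$\kappa_m=\Big\lfloor\sqrt{\Psi(m,4L)/p_m}\Big\rfloor=2^{\Theta(\ell)},$$

and give an attempt of type $m$ the *weight* $\gamma=\kappa_m^2p_m/T$. Then $T\gamma$ equals the drop in potential up to a factor $1\pm2^{-\Omega(\ell)}$.

Let $\mathbb P_0$ be the law when arm 2 emits independent uniform rewards. Call a deterministic policy *tame* if

$$\mathbb P_0\big(\mathsf{dev}>2^{-\ell^3}\sqrt T\big)\le2^{-\ell^2/2}.$$

**Lemma 5.** For a tame policy, there is an event $\mathcal E$ with $\mathbb P_0(\mathcal E^c)\le2^{-\Omega(\ell^2)}$ on which $\mathsf{dev}\le2^{-\ell^3}\sqrt T$ and the following hold for every interval of $t$ rounds.

(a) If the interval contains $n_m$ $m$-cycles, then $t=4n_2+\frac{16}3n_3+O(T^{0.6})$, and arm 2 is pulled $n_2+2n_3+O(T^{0.6})$ times.

(b) The drops at switches sum to at most $t+O(T^{0.6})$. Equality holds up to $O(T^{0.6})$ if the policy never deviates and step 2 never starts from $j=4L$.

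*Proof.* Let $\mathcal E$ require the bound on $\mathsf{dev}$, and that two martingales stay within $T^{0.6}$: the centered count of high probes and the centered sum of the changes in step 2. Their increments are at most $2^{O(\ell)}$, so Azuma's inequality gives the probability bound.

Up to $O(T^{0.6})$, the number of high probes equals both $n_1$ and $\frac{11}{14}n_1+\frac37n_2+\frac12n_3$. Hence $n_1=2n_2+\frac73n_3+O(T^{0.6})$. Since $t=n_1+2n_2+3n_3+O(T^{0.6})$, part (a) follows. Part (b) follows by telescoping $\Psi$, which lies in $[0,2^{O(\ell)}]$, and using (a). ∎

In particular, there is $\varepsilon=2^{-\Omega(\ell)}$ such that on $\mathcal E$,

$$\sum_{\text{attempts up to time }t}\gamma\ \le\ t/T+\varepsilon. \tag{2}$$

### C.4 The unknown arm

Each $u(m,i,c)$ has the form $U_1^{e_1}\cdots U_J^{e_J}(xy)$ with all $e_j\ge1$. The list of $J=O(k)$ blocks depends only on $m$.

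Build a directed graph with a home node $0$ and four branches, a left and a right one for each $m$. A branch has one node per letter of $U_1\cdots U_J$, joined by a path that starts at home. Add a back edge from the last node of each block to its first node, and a return edge from the last node of the branch to home.

Pad with isolated nodes to $q$ nodes, where $q$ is the power of two with $4q\le S<8q$. This is possible when $S\ge C'k$ for an absolute constant $C'$. Put $\rho=1/(10q)$ and assign the following weights.

| Edge | Weight |
|---|---|
| loop at home | $1+\rho T^{-1/2}z_0x$ |
| path edge | $\rho\cdot$ letter of its target |
| back edge | $\rho\cdot$ letter of its target $\cdot$ its own variable |
| return edge | $\rho T^{-1/2}xy\cdot$ its own variable |

Let $z$ collect the $O(k)$ variables, including $z_0$, and let $W_r$ be the weighted adjacency matrix at reward $r$. Let $H$ be a Hadamard matrix of order $q$ whose row $0$ is all ones. Set

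$$F_r=\frac1{4q}H^\top W_rH,$$

with $h$ uniform.

For real $z$ with $\|z\|_\infty\le1$, the weights other than the constant $1$ at home have total modulus at most $1/2$. So the entries of $F_r$ lie in $[\frac1{8q},\frac3{8q}]$. Let $W_\perp$ be the average of the four $W_r$. Its column $0$ is the unit vector at home, so $\sum_rF_r$ is stochastic. Thus Lemma 3 applies.

The likelihood ratio of a history with respect to $\mathbb P_0$ is

$$\Lambda_t(z)=(W_{w_1}\cdots W_{w_t})_{00},$$

where $w$ is the record of arm 2. It is a sum over closed walks, and $\Lambda_t(0)=1$.

**Lemma 6.** The conditional mean reward of arm 2 is always $1/2+\rho z_0/(2\sqrt T)$. For complex $z$ with $\|z\|_\infty\le1$, the process $\Lambda_t(z)$ is a $\mathbb P_0$-martingale satisfying

$$\mathbb E_0|\Lambda_t|^2\le3,\qquad \mathbb E_0|\Lambda_t-\Lambda_s|^2\le3(t-s)/T\qquad(s\le t\le T).$$

*Proof.* Consider row $0$ of $W_{w_1}\cdots W_{w_t}$. We claim that its entries away from home have total modulus at most $|\Lambda_t|$. If this holds at time $t-1$, then $|\Lambda_t/\Lambda_{t-1}-1|\le2\rho/\sqrt T$. The new entries away from home have total modulus at most $6\rho|\Lambda_{t-1}|\le|\Lambda_t|$, which proves the claim.

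The ratio $\Lambda_t/\Lambda_{t-1}$ is $1$ at a probe. Otherwise it is $1+\rho T^{-1/2}z_0x+\chi_t\,xy$ with $\chi_t$ predictable. This gives the martingale property and the second moment bounds. Since $xy$ is orthogonal to $1$, $x$ and $y$, it also gives the mean. ∎

Consequently, for any statistic $\varphi\in[0,1]$ of the history,

$$z\mapsto\mathbb E_z\varphi=\mathbb E_0[\Lambda_T(z)\varphi]\quad\text{is a polynomial bounded by 2 on the unit polydisc.} \tag{3}$$

### C.5 The prior

There are $n^{18}=n^2D$ coordinates. Give the edges of $G$ disjoint sets $C_{ij}$ of $D$ coordinates each. Define the *evidence*

$$X_t=\frac1{T\sqrt D}\sum_{i\sim j}\ \sum_{c\in C_{ij}}\ \sum_{m,m'}\kappa_m\kappa_{m'}\sum_{o,o'}\operatorname{sign}(o)\operatorname{sign}(o').$$

The last sum is over non-overlapping occurrences $o$ of $u(m,i,c)$ and $o'$ of $u(m',j,c)$ completed by time $t$.

That sum, multiplied by $\rho^{|o|+|o'|}/T$, is one Taylor coefficient of $\Lambda_t$. To see this, give exponent one to the return variables of the left $m$-branch and the right $m'$-branch. Give their back-edge variables the exponents $e_j-1$ prescribed by the two words, and give all other variables exponent zero. The contributing walks make exactly these two excursions and otherwise stay at home. The matrix $W_\perp$ removes any walk with an unobserved nonconstant letter.

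Hence

$$X_t=\sum_\alpha c_\alpha[z^\alpha]\Lambda_t,\qquad |\alpha|=O(\ell),\qquad \sum_\alpha|c_\alpha|\le2^{O(\ell)},$$

with rational $c_\alpha$. By Lemma 6 and Cauchy's formula, $X_t$ is a mean-zero $\mathbb P_0$-martingale with

$$\|X_t-X_s\|_2\le2^{O(\ell)}\sqrt{(t-s)/T}. \tag{4}$$

Define a signed measure $\nu$, supported on $\{z_0=0\}$, by finite differences:

$$\int f\,d\nu=\sum_\alpha\frac{c_\alpha}{\alpha!\,\delta^{|\alpha|}}\sum_{\beta\le\alpha}(-1)^{|\alpha-\beta|}\binom\alpha\beta f(\delta\beta).$$

It is nonzero because distinct finite differences are linearly independent. It has $\operatorname{poly}(\ell)$ atoms and total variation $\|\nu\|\le2^{O(\ell^3)}$.

Each normalized difference is an average of $\partial^\alpha f/\alpha!$ over points of size $O(\ell\delta)$. For $f$ as in (3), Cauchy's estimates therefore give

$$\int f\,d\nu=\sum_\alpha c_\alpha[z^\alpha]f\ \pm\ 2^{-\Omega(\ell^2)}. \tag{5}$$

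**The prior $Q$** draws an atom $z$ with probability $|\nu(z)|/\|\nu\|$ and then sets $z_0=\sigma\operatorname{sign}\nu(z)$. It can be written down in time $\operatorname{poly}(\ell)$. Put

$$\lambda=\frac{\rho\sigma\sqrt T}{2\|\nu\|}\ge T^{1/2-o(1)},\qquad \Gamma(\pi)=\frac{\mathbb E_0[X_TI]}T.$$

**Lemma 7.** Every policy satisfies

$$V(\pi)=\tfrac58T-\mathbb E_Q\mathcal L+\lambda\big(\Gamma(\pi)\pm2^{-\Omega(\ell^2)}\big).$$

Every optimal deterministic policy is tame.

*Proof.* Apply Lemmas 4 and 6, and let $f(z)=\mathbb E_zI/T$. By (3), replacing $z_0=\pm\sigma$ with $0$ changes $f$ by $O(\sigma)$. This is negligible because $\sigma\|\nu\|\le2^{-\Omega(\ell^4)}$. Now (5) gives the formula.

Comparing an optimal policy with one that never deviates, Lemma 4 gives $\mathbb E_Q\mathsf{dev}=O(\sigma\sqrt T)$. The same bound holds at some atom $z$ of $Q$. At that atom, Markov's inequality gives

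$$\mathbb P_z\big(\mathsf{dev}>2^{-\ell^3}\sqrt T\big)=O(2^{\ell^3-\ell^4}).$$

By (3), passing to $\mathbb P_0$ adds $O(\|z\|_\infty)=O(\ell2^{-\ell^2})$. ∎

### C.6 The size of the evidence

From here on, probabilities are under $\mathbb P_0$. Divide time into *epochs* of length $T^{0.8}$.

Fix a maximum clique. The **clique policy** never deviates and makes its free choices by the first applicable rule below.

1. During an attempt, follow the chosen body as long as the probes are low.
2. If the streak is $(m,4L)$, start an attempt. Choose a clique vertex whose attempts have the least total weight so far.
3. In an epoch starting at time $t$, use 3-cycles if $X_t\ge0$ and 2-cycles otherwise.

Apart from attempts and at most one switch per epoch, this policy switches only during or immediately after an attempt. There are $O(L)$ such switches per attempt, and each loses potential $O(2^L)$. An attempt itself loses at least $(7/4)^{4L}$. Lemma 5(b) therefore shows that, on $\mathcal E$:

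- the attempts up to time $t$ have total weight $t/T\pm2^{-\Omega(\ell)}$, shared equally among the clique vertices up to $T^{-1+o(1)}$;
- attempts occupy at most a fraction $2^{-\Omega(\ell)}$ of each epoch.

**Lemma 8.** For every tame policy and every $t\le T$,

$$\mathbb E_0|X_t|\le g_G\,t/T+O(n^{-3}).$$

For the clique policy, equality holds up to $O(n^{-3})$.

*Proof.* Keep the attempts whose bodies would end by time $t$. Stop keeping them before their total weight exceeds $t/T+\varepsilon$. By (2), this stopping has no effect on $\mathcal E$.

*Step 1: one attempt.* Generate the rewards of arm 2 for all rounds in advance. For attempt $e$, let $\mathcal G_e$ contain the history before the outcome of its probe, together with arm 2's rewards through the end of the $\operatorname{enc}_{\mathsf B}$ part of its body.

Given $\mathcal G_e$, and supposing that all probes are low, the policy's actions in that part are determined. So at most one vertex can yield a clean occurrence. Call it the *label* of the attempt, choosing an arbitrary label if there is none.

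Let $\zeta_e(c)$ be $\kappa_m/\sqrt T$ times the sign of the resulting clean occurrence for coordinate $c$, or zero if none results. Attempts are more than $L$ rounds apart, so $\zeta_e$ is known before the next attempt. We have

$$\mathbb E[\zeta_e\mid\mathcal G_e]=0,\qquad \mathbb E[\zeta_e\zeta_e^\top\mid\mathcal G_e]\preceq\gamma_e\,\mathrm{Id}. \tag{6}$$

The mean vanishes because completion is decided before the final fair sign $xy$ is seen. For the covariance, completion requires arm 1 to be low at the scheduled probes. That event has probability $p_m$ and is independent of arm 2's remaining rewards. Distinct coordinates give distinct, hence orthonormal, characters of those rewards. The clique policy completes the body exactly on that event, so it has equality in (6).

*Step 2: quadratic variation.* Let $Z_i$ and $A_i$ be the running sums of $\zeta_e$ and $\gamma_e$ over attempts with label $i$. Then

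$$Y=D^{-1/2}\sum_{i\sim j}\ \sum_{c\in C_{ij}}Z_i(c)Z_j(c)$$

is a martingale indexed by attempts.

Write $\|\cdot\|_{ij}$ for the Euclidean norm on $C_{ij}$. These sets are disjoint. By (6), an attempt with label $i$ therefore adds at most

$$\gamma_eD^{-1}\sum_{j:\,j\sim i}\|Z_j\|_{ij}^2$$

to the predictable quadratic variation $\langle Y\rangle$.

An attempt with label $j$ increases $\|Z_j\|_{ij}^2$ by $2\langle Z_j,\zeta_e\rangle_{ij}+\|\zeta_e\|_{ij}^2$. The compensator of this process is at most $DA_j$. The total weight is at most 2, so Doob's inequality gives $\mathbb E\max\|Z_j\|_{ij}^2=O(D)$. The martingale part thus has variance at most

$$\mathbb E\sum_e\big(8\gamma_e\|Z_j\|_{ij}^2+2\|\zeta_e\|_{ij}^4\big)=O(D),$$

and its maximum modulus has expectation $O(\sqrt D)$.

An attempt with label $i$ increases $\sum_{i\sim j}A_iA_j$ by exactly $\gamma_e\sum_{j:\,j\sim i}A_j$. Summing over attempts gives

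$$\langle Y\rangle\le\sum_{i\sim j}A_iA_j+\mathrm{Err},\qquad \mathbb E|\mathrm{Err}|=O(n^2D^{-1/2})=O(n^{-6}).$$

For the clique policy this is an equality.

By Fact 2, the sum is at most $\frac12(1-1/\omega)(t/T+\varepsilon)^2$. The clique policy attains this value on $\mathcal E$ up to $2^{-\Omega(\ell)}$.

The vectors $Z_i$ have at most $T$ increments, each of norm at most $T^{-1/2+o(1)}$. By Azuma's inequality, their third moments are at most $T^{o(1)}$. So the third absolute moments of the increments of $Y$ sum to at most $T^{-1/2+o(1)}$. Lemma 9, with $\beta=O(n^{-3})$, now gives both assertions with $Y$ in place of $X_t$.

*Step 3: comparing $Y$ with $X_t$.* Define $Z_i'$ like $Z_i$, but using all occurrences completed by time $t$. Define $Y'$ from the $Z_i'$. Each coordinate of $Z_i'$ is a martingale in $t$ with $L^2$ norm at most $2^{O(\ell)}$.

Each word has at most $O(\ell)\,\mathsf{dev}$ occurrences that are not clean. On $\mathcal E$, the coordinates of $Z_i'-Z_i$ are therefore at most $2^{-\Omega(\ell^3)}$ in modulus. Thus $\mathbb E[|Y'-Y|;\mathcal E]\le2^{-\Omega(\ell^3)}$.

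The difference $Y'-X_t$ consists of overlapping pairs of occurrences, with normalization at most $2^{O(\ell)}/T$. Fix the two words.

- Pairs ending at different times sum to a martingale with increments $O(\ell)$, because the later occurrence ends with a fresh sign.
- Pairs ending together cannot both be clean, because their vertices differ. They number $O(\ell)\,\mathsf{dev}$.

Hence $\mathbb E[|Y'-X_t|;\mathcal E]\le T^{-1/2+o(1)}$.

Finally, $X_t$ and $Y$ have $L^2$ norms at most $2^{O(\ell)}$. Cauchy–Schwarz on $\mathcal E^c$ gives $\mathbb E|X_t-Y|\le2^{-\Omega(\ell^2)}$. ∎

### C.7 The optimal value

Let $f_t$ be the fraction of rounds given to arm 2 in the epoch starting at $t$. We use the martingale property of $X$, the bound (4) and $\mathbb E_0X_t=0$. They give

$$\Gamma(\pi)=\operatorname*{average}_{\text{epoch starts }t}\ \mathbb E_0\big[X_t(f_t-\tfrac5{16})\big]\ \pm\ T^{-0.1+o(1)}.$$

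For a tame policy, Lemma 5(a) puts $f_t$ in $[\frac14,\frac38]$ on $\mathcal E$, up to $O(T^{-0.2})$. The complement of $\mathcal E$ contributes at most $2^{-\Omega(\ell^2)}$, by (4). Lemma 8 yields

$$\Gamma(\pi)\le\frac{g_G}{32}+O(n^{-3}).$$

For the clique policy, $f_t$ is within $2^{-\Omega(\ell)}$ of $3/8$ when $X_t\ge0$ and of $1/4$ otherwise, on $\mathcal E$. Since $\mathbb E_0|X_t|=O(1)$, this policy attains the bound up to $O(n^{-3})$. It also has $\mathcal L=0$. Lemma 7 therefore gives

$$V^*=\frac58T+\lambda\left(\frac{g_G}{32}+O(n^{-3})\right). \tag{7}$$

Distinct clique numbers give values of $g_G$ that differ by $\Omega(n^{-2})$. Also, $\lambda$ is computable and $\lambda n^{-2}\ge T^{1/2-o(1)}$. So for large $\ell$, an estimate of $V^*$ within $O(T^{1/2-\eta}+1)$ determines $\omega$.

Suppose a learner as in Theorem 2 exists. Take $k=5a+1$ and pad the input graph with isolated vertices to size $n=\ell^k$. Construct $Q$ and simulate the learner $T^2$ times. By Chebyshev's inequality, the average reward is within $O(1)$ of its expectation with probability at least $0.9$. That expectation is within $O(T^{1/2-\eta})$ of $V^*$.

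By (7), we obtain $\omega$ in time $\exp(O(\ell^{5a}))=2^{o(n)}$. This contradicts rETH. ∎

## D Proof of Proposition 1

We combine Lemma 1 with the posterior sampling argument of Osband et al. (2013) and the determinant argument of Abbasi-Yadkori et al. (2011).

**Running time.** Merging changes all values by $O(1)$ and leaves $M=T^{O(1)}$ models. For a single model, beliefs lie in a simplex of fixed dimension. Algorithm 1 then has layers of polynomial size and computes the required action values.

**Reduction to prediction errors.** Let $U_j^\theta(b)$ be the optimal $j$-round reward for known $\theta$ and joint state belief $b$. It is convex in $b$. Every successor belief has entries at least $\epsilon_1^N$, so it is a mixture with weight $\epsilon_1^N$ on a minimizer of $U_{j-1}^\theta$. Hence

$$\operatorname{span}U_j^\theta\le O(1)+(1-\epsilon_1^N)\operatorname{span}U_{j-1}^\theta,$$

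and all spans are $O(1)$.

We also have $V^*\le(T/\tau)\,\mathbb E\max_bU_\tau^{\theta^*}(b)+O(\tau)$, and $\theta_k$ has the law of $\theta^*$. Let $e_{t,r}(\theta)$ be the predictive probability of reward $r$ in round $t$ under $\theta$, minus that under $\theta^*$. Telescoping $U^{\theta_k}$ within each episode bounds the excess regret by

$$O(\sqrt T)+O(1)\,\mathbb E\sum_k\ \sum_{t\text{ in episode }k}\ \sum_r|e_{t,r}(\theta_k)|. \tag{8}$$

**Past errors.** Given $\theta^*$, and for each fixed $\theta$, the process

$$\sqrt{\frac{\operatorname{lik}_t(\theta)}{\operatorname{lik}_t(\theta^*)}}\ \exp\Big(\tfrac18\sum_{s\le t}\sum_re_{s,r}(\theta)^2\Big)$$

is a supermartingale. This follows from $\sum_r\sqrt{p_rp'_r}\le1-\frac18\sum_r(p_r-p_r')^2$ for probability vectors.

By Jensen's inequality, its logarithm at $\theta_k$, just before episode $k$, has mean at most $\log M$. The log-likelihood ratio has mean zero, since $\theta_k$ and $\theta^*$ have the same law given the history. So the squared errors of $\theta_k$ on earlier rounds have expected sum $O(\log T)$.

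**Current errors.** By Lemma 1 and Fact 1,

$$e_{t,r}(\theta)=\langle\phi_{t,r},\psi(\theta)-\psi(\theta^*)\rangle+O(1/T).$$

Here the dimension is $p=O(\log^dT)$, with $\|\phi_{t,r}\|=O(1)$ and $\|\psi\|^2\le p$. Let $\Sigma_k$ be the identity plus the sum of $\phi\phi^\top$ over rounds before episode $k$. Then

$$\mathbb E\|\psi(\theta_k)-\psi(\theta^*)\|_{\Sigma_k}^2=O(p).$$

The determinant more than doubles in at most $O(p\log T)$ episodes, and each of these contributes $O(\tau)$ to (8). In every other episode,

$$\sum_{t,r}\|\phi_{t,r}\|^2_{\Sigma_k^{-1}}\le2\log\frac{\det\Sigma_{k+1}}{\det\Sigma_k}.$$

By Cauchy–Schwarz, those episodes contribute $O(p\sqrt{T\log T})$ in total. Thus (8) is $O(\sqrt T\log^{d+1}T)$. ∎

## E Technical Results

**Fact 1** (Trefethen, 2013, Theorem 8.1, applied in each variable). Suppose $f$ is holomorphic and bounded by $B$ on a fixed complex neighborhood of a box. Then its tensor Chebyshev coefficient of index $\alpha$ has modulus at most $CBe^{-c|\alpha|}$, where $C,c>0$ depend only on the box and the neighborhood.

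**Fact 2** (Motzkin & Straus, 1965). For nonnegative weights $A_i$ on a graph with clique number $\omega$,

$$\sum_{i\sim j}A_iA_j\le\frac12\Big(1-\frac1\omega\Big)\Big(\sum_iA_i\Big)^2.$$

Equality holds for equal weights on a maximum clique.

**Lemma 9** (Lindeberg's method). Let $Y$ be the final value of a finite martingale started at zero, and suppose the third absolute moments of its increments sum to at most $\beta^3$. If $\mathbb E(\langle Y\rangle-v)^+\le\beta^2$, then

$$\mathbb E|Y|\le\sqrt v\,\mathbb E|\mathcal N|+O(\beta).$$

If $\mathbb E|\langle Y\rangle-v|\le\beta^2$, then equality holds up to $O(\beta)$.

*Proof.* By Jensen's inequality, the largest conditional variance of an increment has mean at most $\beta^2$. Stop just before the predictable variation would exceed $v$, and call the stopped martingale $\bar Y$. Then $\mathbb E(Y-\bar Y)^2\le2\beta^2$.

Let $g(y,s)=\mathbb E|y+\sqrt s\,\mathcal N|$. It satisfies $|\partial_y^3g|=O(1/s)$ and $0\le g(y,s)-|y|\le\sqrt s$. Put

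$$s_e=v+\beta^2-\langle\bar Y\rangle_e\ge\beta^2.$$

Compare each increment with a Gaussian of the same conditional variance, using Taylor's theorem. The expectation of $g(\bar Y_e,s_e)$ changes by $O(\beta^3/\beta^2)=O(\beta)$ in total. It starts at $\sqrt{v+\beta^2}\,\mathbb E|\mathcal N|$, which gives the upper bound.

Under the second hypothesis, the final $s_e$ has mean $O(\beta^2)$, which gives the lower bound. ∎
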